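# Speed Limits for Distributed Linear Equations over Random Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Over an independent and identically distributed (i.i.d.) random network, the projection consensus algorithm for a linear equation cannot converge faster in mean square than it does over the mean network. In this paper, we determine what remains of this limit when the network is correlated in time. For arbitrary correlation, we prove that the speed-up over the mean network, as a function of the consensus gain, is dominated by an explicit logarithmic potential of a probability measure. Conversely, at small gains every such potential is approached by a $\ast$-mixing network. It follows that the gains at which the speed-up exceeds a factor $A>1$ form a set of finite logarithmic length. We compute the largest possible length in terms of complete elliptic integrals; it is asymptotic to $8e^{-2A}$. The bound does not depend on the number of nodes, the equation or the mixing rate, and it also covers randomized projections. Finally, we show that for the almost sure rate, exceptional gains occur even without correlation: an i.i.d. network with an arbitrarily slow mean can converge almost surely at nearly the consensus rate of the complete graph.

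## I. Introduction

### A. Motivation

In a network linear equation, each node knows some rows of a linear system and seeks a solution of the whole system by communicating with its neighbors. A basic solver alternates local averaging with projection onto the local solution set [2]–[4]. Yi, Lei, Chen, Hong and Shi [1] proved that it converges exponentially over $\ast$-mixing random networks. For i.i.d. networks they also proved, following [5], that the mean-square rate is no better than the rate of the mean network.

This last bound relies on independence, and it concerns the expected error only. We ask how far it can be beaten by a correlated network, or by a typical run of an independent one. At a single step-size a correlated network faces no limit, since some gossip schedules reach consensus in finite time [6]. Such schedules, however, use exactly tuned weights. We therefore ask *how much acceleration a network can deliver, and over how wide a range of step-sizes.*

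The closest earlier results do not answer this question. Almost sure consensus rates are given by Lyapunov exponents [7], and the computable bounds in [8], [9] guarantee decay of the relevant norms rather than limit it. Gao's union bound [10] limits the decay of an arbitrary product of projections, but it becomes vacuous after about one relaxation time. The multivariate Golden–Thompson inequality [11] compares a product with its mean, but through an average over complex step-sizes. Lemm and Sutter [12] obtain lower bounds on Lyapunov exponents from it by adding the avalanche principle, which requires further hypotheses on the factors.

### B. Problem Definition

Consider a solvable equation $\mathbf z=\mathbf H\mathbf y$ with $\mathbf y\in\mathbb R^m$. Node $i\in\{1,\dots,N\}$ holds the block $\mathbf z_i=\mathbf H_i\mathbf y$, whose solution set is $\mathcal A_i$. Let $\mathcal A^*=\bigcap_i\mathcal A_i$. A *network* is a random sequence of symmetric stochastic $N\times N$ matrices $\mathbf W(t)$. The projection consensus algorithm with step-size $h\in(0,1)$ is

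$$
\mathbf x_i(t+1)=\Pi_{\mathcal A_i}\Big((1-h)\mathbf x_i(t)+h\sum_{j=1}^N\mathbf W_{ij}(t)\mathbf x_j(t)\Big),\qquad \mathbf x_i(0)\in\mathcal A_i. \tag{1}
$$

Every weight process allowed in [1] has this form. In the *randomized version* of (1), also from [1], each node projects onto the solution set of one randomly selected local row. We call

$$s=\frac h{1-h}\in(0,\infty)$$

the *gain*. Throughout, $s$ and $h$ are related in this way.

Put $\mathbf y^*=\frac1N\sum_i\Pi_{\mathcal A^*}(\mathbf x_i(0))$. The errors $\mathbf e_i=\mathbf x_i-\mathbf y^*$ of (1) evolve in

$$\mathcal X=\Big\{\mathbf e:\ \mathbf e_i\in\ker\mathbf H_i\text{ for all }i,\ \ \sum_i\mathbf e_i\perp\ker\mathbf H\Big\},$$

which we assume to be nonzero. Let $\mathbf P$ be the orthogonal projection onto $\prod_i\ker\mathbf H_i$, and let $\mathbf L(t)=(\mathbf I-\mathbf W(t))\otimes\mathbf I_m$. Then $\mathbf e(t)=\mathbf\Phi_t(h)\mathbf e(0)$, where

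$$
\mathbf\Phi_t(h)=\prod_{\tau=0}^{t-1}\mathbf P(\tau)\big(\mathbf I-h\mathbf L(\tau)\big)\Big|_{\mathcal X}. \tag{2}
$$

Here $\mathbf P(\tau)=\mathbf P$ for (1). For the randomized version, $\mathbf P(\tau)$ is an orthogonal projection whose range contains that of $\mathbf P$. The pathwise and mean-square convergence exponents are

$$R(h)=\liminf_{t\to\infty}\frac{-\log\|\mathbf\Phi_t(h)\|}{t},\qquad R_{\rm ms}(h)=\liminf_{t\to\infty}\frac{-\log\mathbb E\|\mathbf\Phi_t(h)\|^2}{2t}.$$

**Standing Assumption.** The averages $\frac1t\sum_{\tau<t}\mathbf W(\tau)$ converge almost surely to a deterministic matrix $\bar{\mathbf W}$ whose graph is connected.

Recall that a process is $\ast$-mixing if $|\mathbb P(\mathsf A\cap\mathsf B)-\mathbb P(\mathsf A)\mathbb P(\mathsf B)|\le\lambda_\tau\mathbb P(\mathsf A)\mathbb P(\mathsf B)$ for past and future events separated by $\tau$ steps, where $\lambda_\tau\to0$. The averages converge for $\ast$-mixing networks with constant mean [16], and for all stationary ergodic networks.

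The *mean gap* is

$$\gamma=\min\big\{\mathbf e^T\big((\mathbf I-\bar{\mathbf W})\otimes\mathbf I_m\big)\mathbf e:\ \mathbf e\in\mathcal X,\ \|\mathbf e\|=1\big\}>0.$$

For $h<1/2$, algorithm (1) over the fixed network $\bar{\mathbf W}$ has exponent $-\log(1-h\gamma)$. When $\gamma\le1$, this number lies between $\gamma h$ and $\gamma s$. For (1) over an i.i.d. network with $h\gamma<1$, Jensen's inequality gives, as in [1, Theorem 2],

$$R_{\rm ms}(h)\le-\log(1-h\gamma). \tag{3}$$

We call $R(h)/(\gamma s)$ the *speed-up*. The problem is to determine how large this function can be.

### C. Main Results

(i) For every network, the speed-up is dominated almost everywhere by a logarithmic potential. This gives an explicit bound on the set of gains at which it exceeds any given factor (Theorem 1).

(ii) At small gains, $\ast$-mixing networks approach every one of these potentials, so the bound in (i) is optimal. In particular, one $\ast$-mixing network can violate (3) at all step-sizes of any given compact interval (Theorem 2).

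(iii) For every step-size there are i.i.d. networks whose mean-square exponent is arbitrarily small and whose almost sure exponent is nearly that of the complete graph (Theorem 3).

Bounding Lyapunov exponents through a complex parameter goes back to Herman [13]. The sum rule behind (i) is of Bode type [14], and the extremal measure is computed by standard methods of potential theory [15]. To our knowledge, the sharp limit, its converse and the separation in (iii) are new.

### D. Paper Organization

Section II states the speed limit and its converse. Section III treats independent networks. Section IV evaluates the bounds, and Section V concludes. The proofs are in the appendices.

**Notation and Terminology.** Norms are Euclidean norms and the induced operator norms. In a matrix product, factors with larger indices stand on the left. A contraction is a matrix of norm at most one. For a finite set $Y$, $\mathbf J_Y$ is the $Y\times Y$ matrix with all entries $1/|Y|$. The logarithmic length of a Borel set $B\subset(0,\infty)$ is $\operatorname{len}(B)=\int_Bds/s$. We write $\mathbf c(\theta)=(\cos\theta,\sin\theta)^T$ and $\mathbf n(\theta)=(-\sin\theta,\cos\theta)^T$.

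## II. Acceleration over Correlated Networks

### A. Speed-up Profiles

Define

$$\phi(x)=\frac1{2x}\log\Big|\frac{1+x}{1-x}\Big|,\qquad \phi(0)=1,\quad\phi(1)=\infty,\quad\phi(\infty)=0.$$

The function $\phi$ is locally integrable, increasing on $[0,1]$ and decreasing on $[1,\infty]$.

**Definition 1.** The *profile* of a probability measure $\nu$ on $[0,\infty]$ is the lower semicontinuous function

$$G_\nu(s)=\int\phi(s/\sigma)\,d\nu(\sigma),\qquad s>0.$$

For $0<k<1$, let

$$\mathsf K(k)=\int_0^{\pi/2}\frac{d\theta}{\sqrt{1-k^2\sin^2\theta}},\qquad \mathsf E(k)=\int_0^{\pi/2}\sqrt{1-k^2\sin^2\theta}\,d\theta,$$

and set

$$\Gamma(k)=\frac{k\,\mathsf K(k)}{\mathsf E(k)-(1-k)\mathsf K(k)}. \tag{4}$$

By Lemma 2 in Appendix A, $\Gamma$ increases continuously from $1$ to $\infty$, and some profile equals $\Gamma(k)$ throughout $[k,1]$.

### B. The Speed Limit

**Theorem 1.** *Consider (1) or its randomized version, for any solvable equation and any network satisfying the Standing Assumption. Almost surely, the following statements hold.*

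*(i) There is a probability measure $\nu$ on $[0,\infty]$ such that*

$$R(h)\le\gamma s\,G_\nu(s)\quad\text{for almost every }s>0.$$

*(ii) For every $k\in(0,1)$,*

$$\operatorname{len}\big\{s:\ R(h)>\Gamma(k)\,\gamma s\big\}\le\log(1/k). \tag{5}$$

*Both statements also hold with $R_{\rm ms}$ in place of $R$.*

The proof is in Appendix A, and its idea is as follows. The averaging step remains a contraction for every complex gain in the right half plane. The matrix element of $\mathbf\Phi_t$ along the slowest mode of the time-averaged network is therefore a bounded analytic function, with slope about $-\gamma t$ at zero gain. This slope limits the number and positions of its zeros, and the zeros are the only source of a speed-up above one.

The proof also gives (5) at each finite time and on each sample path; see (9). Thus the limit applies equally to deliberately designed schedules.

As $k\to1$, the standard expansions of $\mathsf K$ and $\mathsf E$ give $\Gamma(k)=\frac12\log\frac8{1-k}+o(1)$. A speed-up above a large factor $A$ is therefore confined to a set of gains of logarithmic length at most $(8+o(1))e^{-2A}$.

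### C. Attaining the Limit over $\ast$-Mixing Networks

Call a pair consisting of an equation and a network *admissible* if:

- the equation has a unique solution;
- the network is stationary and $\ast$-mixing, and its mean graph is connected;
- each $\mathbf W(t)$ is the identity or the permutation matrix of a perfect matching.

Admissible pairs satisfy all hypotheses of [1, Theorem 1].

**Theorem 2.** *Consider algorithm (1), and let $\nu$ be a probability measure on $[0,\infty]$.*

*(i) Let $\psi$ be continuous on $[h_1,h_2]\subset(0,1)$, with $0<\psi<G_\nu$ there. Then there are admissible pairs, with $\gamma$ arbitrarily small, such that on every sample path*

$$\min\{R(h),R_{\rm ms}(h)\}\ge\gamma h\,\psi(h)\quad\text{for all }h\in[h_1,h_2].$$

*(ii) Let $\psi$ be continuous on $[x_1,x_2]\subset(0,\infty)$, with $0<\psi<G_\nu$ there. For every sufficiently small $\varepsilon>0$ there is an admissible pair such that on every sample path*

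$$\min\{R(h),R_{\rm ms}(h)\}\ge\gamma s\,\psi(s/\varepsilon)\quad\text{for all }s\in[\varepsilon x_1,\varepsilon x_2].$$

*(iii) For every $k\in(0,1)$, the supremum of the left side of (5) over admissible pairs equals $\log(1/k)$, both for $R$ and for $R_{\rm ms}$.*

The class of profiles is invariant under dilation of the gain. Part (ii) is therefore a converse of Theorem 1(i), up to such a dilation. Part (i) shows that on any interval $[h_1,h_2]$, the exponent $\gamma h$ can be multiplied by any constant below $\Gamma(h_1/h_2)$. Since $\Gamma>1$ and $\gamma$ can be small, (3) can fail on the entire interval.

The proof, in Appendix B, begins with an explicit dissipative flow in the plane that has a zero at a prescribed step-size. This is an elementary case of the classical realization of bounded analytic functions by multiplicative integrals [17]. We concatenate such flows and reproduce them by a linear equation on a hypercube.

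## III. Almost Sure Acceleration over Independent Networks

For i.i.d. networks, (3) rules out acceleration in mean square. One might expect the almost sure exponent to obey the same bound up to a constant. This fails at every step-size.

**Theorem 3.** *Let $h\in(0,1)$ and $\varepsilon>0$. There are a solvable equation and a finitely valued i.i.d. network with $0<\gamma\le\varepsilon$ such that algorithm (1) satisfies*

$$R(h)\ge\log\frac1{1-h}-\varepsilon\quad\text{almost surely}.$$

*The equation can be chosen to have three unknowns and a unique solution. It can also be chosen as $\mathbf H=0$ with one unknown, in which case (1) is average consensus.*

The number $\log\frac1{1-h}$ is the exponent of average consensus over the fixed complete graph with uniform weights. By (3), the mean-square exponent of the same network is only $O(\varepsilon)$.

The network, constructed in Appendix C, consists of clusters that rarely communicate. A rare pattern of links turns the slow error exactly into a fast one, an idea familiar from Kifer's example [18]. The difficulty is that later links could turn it back. We prevent this by giving the fast error many tensor factors, one of which is very likely to become exactly orthogonal to its initial direction. This mechanism resembles Anderson's orthogonality catastrophe [19].

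## IV. Numerical Examples

**Example 1 (Two nodes).** Let $\mathbf H=0$, and let $\mathbf W(t)$ always exchange the two nodes. Then $\gamma=2$ and

$$R(h)=-\log|1-2h|=\gamma s\,\phi(s).$$

Theorem 1(i) holds with equality at every gain, with $\nu$ the point mass at $1$.

**Example 2 (Tolerance in the gain).** Suppose that the gain is known only to lie in $[ks_0,s_0]$. By Theorems 1 and 2, the supremum over networks, equations and $s_0$ of the speed-up that can be guaranteed is $\Gamma(k)$. Formula (4) gives the following values.

| $k$ | 0.1 | 0.5 | 0.9 | 0.99 |
|---|---|---|---|---|
| $\Gamma(k)$ | 1.05 | 1.35 | 2.18 | 3.34 |

A guaranteed tenfold speed-up requires a relative accuracy of about $1.6\times10^{-8}$ in the gain.

## V. Conclusions

Temporal correlation can make a distributed linear equation solver faster than its mean network. We found the exact trade-off between the size of the speed-up and the logarithmic length of the set of gains on which it occurs, and we described the achievable speed-up profiles at small gains. We also showed that, over i.i.d. networks, no constant bounds the ratio of the almost sure exponent to the mean-square exponent.

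Two questions remain open. On a prescribed interval of large step-sizes, Theorems 1(i) and 2(i) differ by the substitution of $s$ for $h$, and we have not determined the exact optimum there. Also, our constructions use many nodes, and stronger limits may hold for networks of a given size.

## Appendix A. Proof of Theorem 1

### A.1 Preliminary Lemmas

**Lemma 1.** *Let $f$ be a real rational function with $|f|\le1$ on $\{\operatorname{Re}s\ge0\}$ and $f(0)=1$. Put $g=-f'(0)$. Then some probability measure $\nu$ satisfies $-\log|f(s)|\le gs\,G_\nu(s)$ for all $s>0$.*

*Proof.* Let $z_j=\sigma_je^{i\theta_j}$ be the zeros of $f$ in the open right half plane, with multiplicity. Let $b(\omega)=-\log|f(i\omega)|\ge0$. The Poisson–Jensen formula for rational functions states that, for $s>0$,

$$-\log|f(s)|=\sum_j\log\Big|\frac{s+\bar z_j}{s-z_j}\Big|+\frac1\pi\int_{\mathbb R}\frac{s\,b(\omega)}{s^2+\omega^2}\,d\omega. \tag{6}$$

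Divide by $s$ and let $s\downarrow0$. Using monotone convergence in the integral, we obtain

$$g=\sum_j\frac{2\cos\theta_j}{\sigma_j}+\frac1\pi\int_{\mathbb R}\frac{b(\omega)}{\omega^2}\,d\omega. \tag{7}$$

For $\sigma>0$ put $\rho_\sigma=2s\sigma/(s^2+\sigma^2)$, so that $\operatorname{artanh}\rho_\sigma=(2s/\sigma)\phi(s/\sigma)$. Since $\operatorname{artanh}$ is convex on $[0,1)$ and vanishes at zero,

$$\log\Big|\frac{s+\bar z_j}{s-z_j}\Big|=\operatorname{artanh}(\rho_{\sigma_j}\cos\theta_j)\le s\,\frac{2\cos\theta_j}{\sigma_j}\,\phi(s/\sigma_j).$$

Since $\rho\le\operatorname{artanh}\rho$,

$$\frac s{s^2+\omega^2}=\frac{\rho_{|\omega|}}{2|\omega|}\le\frac s{\omega^2}\,\phi(s/|\omega|).$$

Place the masses appearing in (7) at the points $\sigma_j$ and $|\omega|$, and divide by $g$. This defines a probability measure $\nu$, and (6) gives the claim. If $g=0$, then (6) and (7) give $|f|=1$, and any $\nu$ will do. $\square$

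**Lemma 2.** *The function $\Gamma$ is a continuous increasing bijection from $(0,1)$ onto $(1,\infty)$. For each $k$ there are absolutely continuous probability measures $\nu_k,\mu_k$ on $[k,1]$ such that*

$$G_{\nu_k}(y)=\Gamma(k)\quad\text{and}\quad\int\phi(x/y)\,d\mu_k(x)=\Gamma(k)\qquad\text{for all }y\in[k,1].$$

*Proof.* Put $c=1-\mathsf E(k)/\mathsf K(k)$, so that $1/\Gamma(k)=1-c/k$. The number $c/k^2$ is the mean of $\sin^2\theta$ under the density on $[0,\pi/2]$ proportional to $(1-k^2\sin^2\theta)^{-1/2}$. Hence $0<c<k^2$. For $k'>k$, the ratio of the density for $k'$ to that for $k$ increases in $\theta$, so this mean increases with $k$. Thus $c/k$ is strictly increasing. It tends to $0$ as $k\to0$. It tends to $1$ as $k\to1$, because $\mathsf K\to\infty$. This proves the first assertion.

Define

$$w(x)=\frac2\pi\,\frac{x^2-c}{\sqrt{(x^2-k^2)(1-x^2)}}>0\quad(k<x<1),\qquad V(y)=\int_k^1\log\Big|\frac{x+y}{x-y}\Big|\,w(x)\,dx.$$

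Since $w\in L^{3/2}$, the function $V$ is continuous, and $V(0)=0$. For $y\in(0,k)\cup(k,1)$, differentiation and the substitution $v=x^2$ give

$$V'(y)=2+\frac{2(y^2-c)}\pi\ \mathrm{p.v.}\!\int_{k^2}^1\frac{dv}{(v-y^2)\sqrt{(v-k^2)(1-v)}}.$$

This standard integral equals $\pi/\sqrt{(k^2-y^2)(1-y^2)}$ for $y<k$, and it vanishes for $k<y<1$. Substituting $y=k\sin\theta$, we find

$$V(k)=2k+2\int_0^{\pi/2}\frac{k^2\sin^2\theta-c}{\sqrt{1-k^2\sin^2\theta}}\,d\theta=2k+2(\mathsf K-\mathsf E-c\mathsf K)=2k.$$

Therefore $V(y)=2y$ on $[k,1]$. Equivalently, $\int\phi(y/x)\,w(x)\,dx/x=1$ there. The substitution $v=x^2$ also gives

$$\int_k^1w(x)\,\frac{dx}x=1-\frac ck=\frac1{\Gamma(k)}.$$

So $d\nu_k=\Gamma(k)w(x)\,dx/x$ has the required property. Let $\mu_k$ be its image under $x\mapsto k/x$. Then $\int\phi(x/y)\,d\mu_k(x)=G_{\nu_k}(k/y)=\Gamma(k)$. $\square$

**Lemma 3.** *Every probability measure $\nu$ on $[0,\infty]$ satisfies $\operatorname{len}\{G_\nu>\Gamma(k)\}\le\log(1/k)$.*

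*Proof.* Otherwise $\{G_\nu>\Gamma(k)\}$ contains a Borel set $B$ with $\operatorname{len}(B)=\log(1/k)$. We compress $B$ onto $[k,1]$ by the map

$$\xi(s)=k\exp\big(\operatorname{len}(B\cap(0,s))\big),\qquad s\in[0,\infty].$$

For $\sigma<s$ we have $1\le\xi(s)/\xi(\sigma)\le s/\sigma$. The monotonicity of $\phi$ on each side of $1$ therefore gives

$$\phi\big(\xi(s)/\xi(\sigma)\big)\ge\phi(s/\sigma)\qquad\text{for all }s\in(0,\infty),\ \sigma\in[0,\infty].$$

The map $\xi$ carries the measure $ds/s$ on $B$ to the measure $dx/x$ on $[k,1]$. Hence

$$\int\phi\big(x/\xi(\sigma)\big)\,d\nu(\sigma)>\Gamma(k)\qquad\text{for almost every }x\in[k,1].$$

By Tonelli's theorem and Lemma 2, the integral of the left side against $\mu_k$ is exactly $\Gamma(k)$. This is a contradiction. $\square$

### A.2 Proof of Theorem 1

Fix a sample path and a time $t\ge1$. Let $\gamma_t$ be the minimum of $\frac1t\sum_{\tau<t}\mathbf e^T\mathbf L(\tau)\mathbf e$ over unit vectors $\mathbf e\in\mathcal X$, and let $\mathbf u$ attain it. Put

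$$f(s)=\mathbf u^T\mathbf\Phi_t\big(s/(1+s)\big)\mathbf u.$$

The matrix $\mathbf I-h\mathbf L(\tau)$ is normal, with eigenvalues $(1+s\lambda)/(1+s)$ for certain $\lambda\in[-1,1]$. These have modulus at most one when $\operatorname{Re}s\ge0$. Thus $|f|\le1$ on that half plane. Every $\mathbf P(\tau)$ is symmetric and fixes $\mathbf u$, so (2) gives $f(0)=1$ and $f'(0)=-t\gamma_t$. By Lemma 1 there is a probability measure $\nu^{(t)}$ with

$$-\frac1t\log\|\mathbf\Phi_t(h)\|\le\gamma_ts\,G_{\nu^{(t)}}(s)\qquad\text{for all }s>0. \tag{8}$$

With Lemma 3, this gives the finite-time bound

$$\operatorname{len}\big\{s:\ \|\mathbf\Phi_t(h)\|<e^{-\Gamma(k)\gamma_tst}\big\}\le\log(1/k). \tag{9}$$

Almost surely $\gamma_t\to\gamma$. Choose a subsequence along which $\nu^{(t)}$ converges weakly to a probability measure $\nu$ on the compact space $[0,\infty]$. Let $\zeta\ge0$ be continuous with compact support in $(0,\infty)$. The function $\sigma\mapsto\int\zeta(s)\phi(s/\sigma)\,ds$ is continuous on $[0,\infty]$. Hence (8) and Fatou's lemma yield

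$$\int\zeta(s)\frac{R(h)}s\,ds\le\gamma\int\zeta(s)G_\nu(s)\,ds<\infty.$$

As $\zeta$ is arbitrary, (i) follows. Lemma 3 then gives (ii).

For each fixed $h$, Markov's inequality and the Borel–Cantelli lemma give $R(h)\ge R_{\rm ms}(h)$ almost surely. By Fubini's theorem, on almost every path this inequality holds for almost every $h$. Applying (i) and (ii) on one such path proves them for $R_{\rm ms}$. $\square$

## Appendix B. Proof of Theorem 2

### B.1 Preliminary Lemmas

In this subsection, $\psi$ and $\nu$ are as in Theorem 2(i), and $\mathbf u=(1,0)^T$.

**Lemma 4.** *There are $\sigma_1,\dots,\sigma_n\in(0,\infty)$ such that, with $g_0=\sum_j2/\sigma_j$,*

$$\prod_j\Big|\frac{\sigma_j-h}{\sigma_j+h}\Big|<e^{-g_0h\psi(h)}\qquad\text{for all }h\in[h_1,h_2].$$

*Proof.* The left side equals $\exp(-g_0hG_{\nu'}(h))$, where $\nu'$ places mass $2/(g_0\sigma_j)$ at each $\sigma_j$. Since repetitions are allowed, measures of this form are weakly dense among probability measures on $[0,\infty]$.

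The truncation $\phi_M=\min\{\phi,M\}$ is continuous on $[0,\infty]$. By monotone convergence and compactness, for some $M$ we have $\int\phi_M(h/\sigma)\,d\nu(\sigma)>\psi(h)$ on $[h_1,h_2]$. These truncated integrals converge uniformly in $h$ under weak convergence of the measure. Hence $G_{\nu'}>\psi$ for some $\nu'$ of the required form. $\square$

**Lemma 5.** *There are unit vectors $\mathbf n_1,\dots,\mathbf n_p$ spanning $\mathbb R^2$ and numbers $\tau_1,\dots,\tau_p,\eta>0$ such that, with $g=\sum_a\tau_a(\mathbf n_a^T\mathbf u)^2$,*

$$\Big\|\prod_{a=1}^p\exp(-h\tau_a\mathbf n_a\mathbf n_a^T)\Big\|<e^{-(1+\eta)gh\psi(h)}\qquad\text{for all }h\in[h_1,h_2]. \tag{10}$$

*Proof.* For $\sigma>0$, consider the equation

$$\frac{d\mathbf v}{d\theta}=-h\,\mathbf M(\theta)\mathbf v,\qquad\mathbf M(\theta)=\frac{\mathbf n(\theta)\mathbf n(\theta)^T}{\sigma\sin\theta},\qquad0<\theta<\pi.$$

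Since $\mathbf c'=\mathbf n$, $\mathbf n^T\mathbf c=0$ and $\mathbf n^T\mathbf u=-\sin\theta$, it has the solution

$$\mathbf v(\theta)=\frac{\sigma\mathbf u+h\,\mathbf c(\theta)}{\sigma+h}.$$

This solution runs from $\mathbf u$ to $\frac{\sigma-h}{\sigma+h}\mathbf u$. Also, $\int_0^\pi\mathbf u^T\mathbf M\mathbf u\,d\theta=2/\sigma$.

The transition matrix over $[\epsilon,\pi-\epsilon]$ is a contraction, so it maps $\mathbf u$ to within $2\epsilon$ of $\frac{\sigma-h}{\sigma+h}\mathbf u$. Now freeze $\mathbf M$ on the cells of a fine partition of this interval. We obtain a finite product of factors $\exp(-h\tau\mathbf n\mathbf n^T)$ that maps $\mathbf u$ arbitrarily close to $\frac{\sigma-h}{\sigma+h}\mathbf u$, uniformly in $h$. Its sum $\sum\tau(\mathbf n^T\mathbf u)^2$ is arbitrarily close to $2/\sigma$.

Concatenate these products for the points $\sigma_j$ of Lemma 4. Multiply on the right by $\exp(-h\tau\,\mathbf n(0)\mathbf n(0)^T)$ with $\tau$ large. This factor is uniformly close to $\mathbf u\mathbf u^T$ and contributes nothing to $g$. The full product is then uniformly close to $\prod_j\frac{\sigma_j-h}{\sigma_j+h}\,\mathbf u\mathbf u^T$, and $g$ is close to $g_0$.

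The inequality of Lemma 4 is strict on a compact interval, so (10) holds for small $\eta$. The vectors $\mathbf n_a$ span the plane, since otherwise the product would fix a nonzero vector. $\square$

### B.2 Proof of Theorem 2

(i) Take the data of Lemma 5, and let $0<\delta<1/(2p)$. The nodes are the points $x\in\{\pm1\}^p$. Define isometries $\mathbf U_x:\mathbb R^2\to\mathbb R^{p+2}$ by

$$\mathbf U_x\mathbf v=\Big(\big(\mathbf I-\delta\textstyle\sum_a\mathbf n_a\mathbf n_a^T\big)^{1/2}\mathbf v,\ \sqrt\delta\,x_1\mathbf n_1^T\mathbf v,\ \dots,\ \sqrt\delta\,x_p\mathbf n_p^T\mathbf v\Big).$$

Give node $x$ homogeneous equations with $\ker\mathbf H_x=\operatorname{range}\mathbf U_x$. If $\mathbf U_x\mathbf v=\mathbf U_{-x}\mathbf v'$, then $\mathbf v=\mathbf v'$ and all $\mathbf n_a^T\mathbf v$ vanish, so $\mathbf v=0$. Thus the network equation has a unique solution.

Let $x^a$ be $x$ with its $a$th sign reversed, and let $\mathbf W_a$ be the perfect matching $x\leftrightarrow x^a$. Write $\mathbf e_x=\mathbf U_x\mathbf v_x$. Since $\mathbf U_x^T\mathbf U_{x^a}=\mathbf I-2\delta\mathbf n_a\mathbf n_a^T$, a step of (1) with $\mathbf W_a$ is

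$$\mathbf v_x\longmapsto(1-h)\mathbf v_x+h(\mathbf I-2\delta\mathbf n_a\mathbf n_a^T)\mathbf v_{x^a}.$$

The error space is the orthogonal sum of the invariant planes $\{\mathbf v_x=(\prod_{a\in S}x_a)\mathbf v:\mathbf v\in\mathbb R^2\}$, indexed by $S\subset\{1,\dots,p\}$. On the plane indexed by $S$, the step acts as

$$\mathbf I-2h\delta\,\mathbf n_a\mathbf n_a^T\quad\text{if }a\notin S,\qquad(1-2h)\mathbf I+2h\delta\,\mathbf n_a\mathbf n_a^T\quad\text{if }a\in S.$$

The second matrix has norm at most $\max\{1-h_1,2h_2-1\}<1$.

A *sweep* uses $\mathbf W_a$ for $T_a=\lfloor\tau_a/(2\delta)\rfloor$ consecutive steps, for $a=1,\dots,p$ in turn. Let $T=\sum_aT_a$. As $\delta\to0$, the sweep map converges to the product in (10) on the plane $S=\emptyset$, and to zero on all other planes. The convergence is uniform in $h$. For small $\delta$, we therefore have $T\ge\max\{2,1/\eta\}$, and the sweep map has norm less than $e^{-(1+\eta)gh\psi(h)}$.

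Repeat the sweeps. After each one, independently and with probability $1/2$, insert one idle step with $\mathbf W=\mathbf I$. This network is a function of an irreducible Markov chain on $T+1$ states. The chain is aperiodic, because it has cycles of lengths $T$ and $T+1$. Started from its stationary law, it is $\ast$-mixing, since its transition probabilities converge to positive limits. The mean graph is the hypercube, so the pair is admissible.

The matching $\mathbf W_a$ has stationary probability $T_a/(T+\frac12)$. The unit test vector $\mathbf e_x=2^{-p/2}\mathbf U_x\mathbf u$ gives

$$\gamma\le\frac1T\sum_a2\delta T_a(\mathbf n_a^T\mathbf u)^2\le\frac gT,$$

which tends to zero with $\delta$. On every path, the first $t$ steps contain at least $t/(T+1)-2$ full sweeps, and all steps are contractions. Hence

$$\min\{R(h),R_{\rm ms}(h)\}\ge\frac{(1+\eta)g}{T+1}\,h\psi(h)\ge\gamma h\psi(h).$$

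(ii) By lower semicontinuity of $G_\nu$ and compactness, for small $\varepsilon$ we have

$$(1+\varepsilon x)\psi(x)<G_\nu\Big(\frac x{1+\varepsilon x}\Big)\qquad\text{for all }x\in[x_1,x_2].$$

With $s=\varepsilon x$, this reads $(s/h)\psi(s/\varepsilon)<G_\nu(h/\varepsilon)$. Apply (i) to the function $h\mapsto(s/h)\psi(s/\varepsilon)$ and to the image of $\nu$ under $\sigma\mapsto\varepsilon\sigma$.

(iii) Let $k<k'<1$. Apply (ii) on $[k',1]$ with $\nu=\nu_{k'}$ and a constant $\psi\in(\Gamma(k),\Gamma(k'))$. The set in (5) then contains $[\varepsilon k',\varepsilon]$, which has logarithmic length $\log(1/k')$. Let $k'\downarrow k$ and use Theorem 1. $\square$

## Appendix C. Proof of Theorem 3

### C.1 The Network

Choose an integer $q\ge2$ so large that $\beta=s^{-1}\tan\frac\pi{2q}\le\frac1{12}$. Put $\theta_a=(a-1)\pi/(2q)$, and for $a=1,\dots,q$ define

$$\mathbf B_a=\beta\big(\mathbf c(\theta_a)\mathbf n(\theta_a)^T+\mathbf n(\theta_a)\mathbf c(\theta_a)^T\big),\qquad\mathbf C_a=(1-h)\mathbf I+h\mathbf B_a.$$

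The matrix $\mathbf C_a$ maps $\mathbf c(\theta_a)$ to a multiple of $\mathbf c(\theta_{a+1})$. Since $\theta_{q+1}=\pi/2$,

$$(\mathbf C_q\cdots\mathbf C_1)_{11}=0. \tag{11}$$

For orthonormal vectors $\mathbf v,\mathbf v'\in\mathbb R^Y$ with entries $\pm|Y|^{-1/2}$, write $\mathbf B_a[\mathbf v,\mathbf v']=(\mathbf v\ \mathbf v')\mathbf B_a(\mathbf v\ \mathbf v')^T$. Its entries have modulus at most $4\beta/|Y|\le1/(3|Y|)$.

*Sites.* Take $Y=\{1,2,3,4\}$, $\mathbf g=\frac12(1,1,-1,-1)^T$ and $\mathbf g'=\frac12(1,-1,1,-1)^T$. Then $\mathbf S_a=\mathbf J_Y+\mathbf B_a[\mathbf g,\mathbf g']$ is symmetric and stochastic. For a large integer $n$, put

$$\ell=n^3,\qquad T=n^{3q+6},\qquad\mathcal I=\{j\in\mathbb Z:\ n^2<j\le2T^{2/3}\},\qquad X=Y^{\mathcal I}.$$

We call the elements of $\mathcal I$ sites, and we identify $\mathbb R^X$ with $\bigotimes_{j\in\mathcal I}\mathbb R^Y$. Let $\mathbf S_{a,j}$ act as $\mathbf S_a$ on factor $j$ and as the identity on the others. Define

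$$\mathbf u=|X|^{-1/2}\mathbf 1,\qquad\mathbf f=\bigotimes_{j\in\mathcal I}\mathbf g,\qquad\hat{\mathbf B}_a=\mathbf B_a[\mathbf u,\mathbf f],$$

$$\mathbf J=\mathbf u\mathbf u^T,\qquad\mathbf Q=\mathbf I-\mathbf J,\qquad\mathbf F=\mathbf J+\mathbf f\mathbf f^T.$$

*The equation.* Let $(m,\mathbb G)$ be $(1,\mathbb Z_2)$ or $(3,\mathbb Z_2^2)$. Choose unit vectors $\mathbf v_d\in\mathbb R^m$, $d\in\mathbb G$, with pairwise inner products $-1/m$. The node set is $X\times\mathbb G$. Node $(x,d)$ holds homogeneous equations with solution line $\mathbb R\mathbf v_d$. For $m=3$, the network equation has a unique solution. For $m=1$, it is $\mathbf H=0$.

*The weights.* Independently at each time, one of three kinds of steps occurs.

- With probability $j^{-3/2}$, for each $j\in\mathcal I$, there is a *site step* at $j$. A label $a\in\{1,\dots,q\}$ is drawn uniformly, and $\mathbf W=\mathbf S_{a,j}\otimes\mathbf I$.
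- With probability $1/\ell$, there is a *bridge step*. A label $a$ and a direction $d\in\mathbb G\setminus\{0\}$ are drawn uniformly and independently. With $\mathbf\Sigma_d$ the matrix of translation by $d$,
$$\mathbf W=\frac{\mathbf J+m\hat{\mathbf B}_a}{m+1}\otimes\mathbf I+\frac{m(\mathbf J-\hat{\mathbf B}_a)}{m+1}\otimes\mathbf\Sigma_d.$$
- Otherwise there is a *plain step*, with $\mathbf W=\mathbf J\otimes\mathbf I$.

All these matrices are symmetric and stochastic, and the mean graph is connected. A step is not plain with probability at most $2/n+1/\ell\le3/n$.

*Sectors.* Write $\mathbf e_{(x,d)}=y(x,d)\mathbf v_d$, and expand $y$ in the characters $\chi$ of $\mathbb G$. This splits the dynamics into orthogonal invariant copies of $\mathbb R^X$, which we call sectors. In sector $\chi$, a step acts as $(1-h)\mathbf I+h\mathbf A$, where $\mathbf A$ is as follows.

| Step | $\mathbf A$ |
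|---|---|
| plain | $\mathbf J$ |
| site | $\mathbf S_{a,j}$ |
| bridge with $\chi(d)=1$ | $\hat{\mathbf B}_a$ |
| bridge with $\chi(d)=-1$ | $\big(2\mathbf J+(m-1)\hat{\mathbf B}_a\big)/(m+1)$ |

The vector $\mathbf u$ in the trivial sector lies in $\mathcal X$ and is fixed by all steps other than bridge steps. Hence

$$0<\gamma\le2/\ell. \tag{12}$$

### C.2 Preliminary Lemmas

A time interval is *dark* if, for some site $j$, the site steps at $j$ in the interval carry exactly the labels $1,\dots,q$, in this order. A *$d$-barrier* is a window consisting of $\ell$ non-bridge steps, then $q$ bridge steps with direction $d$ and labels $1,\dots,q$, then $\ell$ non-bridge steps. Its $q$ middle steps form its *core*.

Divide the first $T$ steps into $n$ consecutive blocks of equal length. Let $\Omega_n$ be the event that, among these $T$ steps:

(a) every interval of at least $\ell$ steps is dark;

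(b) every block contains a $d$-barrier for every $d\ne0$;

(c) at most $4T/n$ steps are not plain.

**Lemma 6.** $\mathbb P(\Omega_n)\to1$ *as* $n\to\infty$.

*Proof.* Below, $c$ denotes positive constants depending only on $q$. Fix an interval of $M\in[\ell,T]$ steps. Each integer $j\in(M^{2/3},2M^{2/3}]$ is a site, and $p_j=j^{-3/2}$ satisfies $2^{-3/2}\le Mp_j<1$. This site makes the interval dark with probability

$$\binom Mq(p_j/q)^q(1-p_j)^{M-q}\ge c.$$

The number $Z$ of sites in this range that do so satisfies $\mathbb EZ\ge cM^{2/3}$. It is a function of $M$ independent steps, and changing one step changes it by at most $2$. The bounded differences inequality [20] gives

$$\mathbb P(Z=0)\le\exp\Big(-\frac{2(\mathbb EZ)^2}{4M}\Big)\le e^{-cM^{1/3}}\le e^{-cn}.$$

So (a) fails with probability at most $T^2e^{-cn}$, which tends to zero.

A given window is a $d$-barrier with probability $(1-1/\ell)^{2\ell}(qm\ell)^{-q}\ge cn^{-3q}$. Each block contains at least $cn^{3q+2}$ disjoint windows. So (b) fails with probability at most $mn\,e^{-cn^2}$. Finally, Chebyshev's inequality shows that (c) fails with probability at most $3n/T$. $\square$

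**Lemma 7.** *On $\Omega_n$,*

$$\|\mathbf\Phi_T(h)\|\le2^{4T/n+2}(1-h)^{(1-6/n)T}.$$

*Proof.* Suppose first that $m=1$ and $\chi$ is nontrivial. The part of this sector that lies in $\mathcal X$ is $\mathbf u^\perp$. There every plain step acts as the scalar $1-h$, so (c) gives the bound.

In all other cases there is $d\ne0$ with $\chi(d)=1$. Fix such a sector and direction, and select one $d$-barrier in each block.

We split the bridge factors into two summands. A bridge factor outside the selected cores equals

$$(1-h)\mathbf Q+\mathbf D,\qquad\mathbf D=(1-h)\mathbf J+h\mathbf A=\mathbf F\mathbf D\mathbf F,\qquad\|\mathbf D\|\le1.$$

The product over a selected core acts as $\mathbf C_q\cdots\mathbf C_1$ on $\operatorname{span}\{\mathbf u,\mathbf f\}$, and as $(1-h)^q$ on the orthogonal complement. By (11), it equals

$$(1-h)^q\mathbf Q+\mathbf D^*,\qquad\mathbf D^*=\mathbf F\mathbf D^*\mathbf F,\qquad\mathbf J\mathbf D^*\mathbf J=0,\qquad\|\mathbf D^*\|\le2.$$

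Call the multiple of $\mathbf Q$ a *pass*, and the other summand a *touch*. By (c), expanding the product of the $T$ steps gives at most $2^{4T/n}$ terms.

Fix a term. Let $\mathbf Z$ be the product of the factors strictly between two consecutive touches, and suppose that these factors span at least $\ell$ steps. Then $\mathbf Z\mathbf u=0$ if $\mathbf Z$ contains a pass, and $\mathbf Z\mathbf u=\mathbf u$ otherwise.

On the subspace $\bigotimes_j\operatorname{span}\{\mathbf g,\mathbf g'\}\subset\mathbf u^\perp$, plain steps and passes act as scalars. A site step acts there as $\mathbf C_a$ on its own tensor factor. Thus $\mathbf Z\mathbf f$ is a pure tensor orthogonal to $\mathbf u$. By (a) and (11), one of its factors is orthogonal to $\mathbf g$, so $\mathbf f^T\mathbf Z\mathbf f=0$. We conclude that

$$\mathbf F\mathbf Z\mathbf F=\begin{cases}0,&\text{if }\mathbf Z\text{ contains a pass},\\ \mathbf J,&\text{otherwise.}\end{cases} \tag{13}$$

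Suppose that some selected core has a touch before it and a touch after it. The nearest such touches are separated from the core by at least $\ell$ steps. If the core is a pass, the term vanishes by (13). If the core is a touch, then (13) applies on both sides of it. The term then either vanishes at once or contains the factor $\mathbf J\mathbf D^*\mathbf J=0$.

In a nonzero term, all touches therefore lie within two adjacent blocks. The product over these two blocks has norm at most $4$. In each remaining block, all factors commute with $\mathbf Q$, and the selected core is a pass. Each plain step in such a block thus contributes a factor $1-h$ to the norm bound. By (c), these blocks contain at least $(1-6/n)T$ plain steps. Summing over the terms proves the lemma. $\square$

### C.3 Proof of Theorem 3

The transition matrices over successive periods of $T$ steps are i.i.d. contractions of $\mathcal X$. By Lemma 7 and the strong law of large numbers, almost surely

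$$R(h)\ge\mathbb P(\Omega_n)\Big[\Big(1-\frac6n\Big)\log\frac1{1-h}-\Big(\frac4n+\frac2T\Big)\log2\Big].$$

By Lemma 6, the right side tends to $\log\frac1{1-h}$ as $n\to\infty$. By (12), $\gamma\to0$. This proves the theorem.

In [1], the weights are also required to be determined by the graph, and this can be arranged. List the non-plain values of $\mathbf W$ as $\mathbf W_1,\dots,\mathbf W_r$, and replace every node by copies indexed by $0,\dots,r$. Tensor $\mathbf W_i$ with the transposition of $0$ and $i$, and tensor the plain value with $\mathbf J_{\{0,\dots,r\}}$. Distinct values now have distinct graphs. Errors that are constant across copies evolve as before. On their orthogonal complement, every plain step acts as $1-h$. So (12) and Lemma 7 remain valid. $\square$
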